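\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\rr}{\mathrm r}

\title{Exact Asymptotic Minimax Regret for Global Optimization of H\"older Continuous Functions in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the cumulative regret of minimizing a function on $[0,1]^n$ with H\"older exponent $\alpha\in(0,1)$ and constant $C$ from $T$ exact evaluations. The minimax regret was known up to a constant factor. We prove that, for every $n$ and $\alpha$, it equals $(\kappa+o(1))CT^{1-\alpha/n}$, with one constant $\kappa$ for deterministic algorithms and one for randomized algorithms. Both constants are limits of values of explicit finite games, with effective error bounds. For every $\epsilon>0$, we construct algorithms that attain $\kappa+\epsilon$ with an amortized cost per query that does not grow with $T$. We also place the deterministic constant between two sphere covering densities, which gives $\kappa\sim(n/2\pi e)^{\alpha/2}$ in high dimension.
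\end{abstract}

\section{Introduction}

In global optimization, an unknown and possibly non-convex function is minimized through its values at chosen points. Guarantees require some regularity, most commonly Lipschitz or H\"older continuity. The classical methods minimize a lower envelope \cite{piyavskii,shubert}, skip regions that a large value rules out \cite{evtushenko}, search along a space-filling curve \cite{strongin}, or refine a hierarchical partition \cite{munos}.

These methods are usually compared by their simple regret, the error of the best query. For deterministic algorithms, Sukharev reduced this worst-case problem exactly to optimal covering \cite{sukharev}. Randomized algorithms are studied in \cite{malherbe}, and the instance-dependent cost of certifying a solution in \cite{bachoc,zhao}.

The cumulative regret charges every query, and less is known about it. Gokcesu and Gokcesu bounded it for univariate functions \cite{gg21} and for multivariate Lipschitz functions \cite{gg22}. Their main theorem in \cite{gg23}, which is our starting point, gives an efficient deterministic algorithm with regret $O(Cn^{\alpha/2}T^{1-\alpha/n})$ for H\"older functions, and they show that this order is optimal. For $\alpha=1$, Ozaki and Liu \cite{ozaki} recently proved the bound $3C\sqrt n\,T^{1-1/n}$ for the Piyavskii--Shubert algorithm. Their lower bound for randomized algorithms is smaller by a factor of about $50$. All these results leave a constant factor open, and they do not show that the normalized minimax regret converges.

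We remove the constant factor. Theorem~\ref{thm:main} shows that the normalized minimax regret converges for every $n\ge1$ and $0<\alpha<1$, with and without randomization. It also shows that algorithms with running time linear in $T$ come arbitrarily close to the limits. We have no closed form for the limits, but they can be computed to any accuracy, and Theorem~\ref{thm:cover} estimates the deterministic one explicitly. In high dimension, every tuning of the algorithm of \cite{gg23} misses it by a factor larger than $3^\alpha$.

Limits of this kind, such as Zador's in quantization \cite{zador}, are usually obtained by tiling the domain with copies of a good solution. Independent copies of an optimization algorithm do not suffice, because each copy is charged against a minimum that may lie in another tile. We instead simulate one run of an optimal strategy for a finite game and make all tiles follow it in the right proportions. Related ideas are fluid limits and simulated guidance in restless bandits \cite{weber,hong}, and deterministic tracking of proportions \cite{cooper}. Here we must also account for a single exceptional tile, which a fluid limit does not see. A second difficulty is that an exact real value may carry unboundedly many bits. We show that the extra bits do not help, using dithering \cite{schuchman} at a hidden scale.

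Section~\ref{sec:pre} defines the problem and the finite game. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:regret} proves its optimality and estimates the constant.

\section{Preliminaries}\label{sec:pre}

Fix $n\ge1$ and $0<\alpha<1$. The norm $\norm\cdot$ is Euclidean, and $\omega_n$ is the volume of its unit ball.

\begin{definition}
A function $f$ is $C$-H\"older if $|f(x)-f(y)|\le C\norm{x-y}^\alpha$ on its domain.
\end{definition}

Maxima and minima of $C$-H\"older functions are $C$-H\"older. A $C$-H\"older function on a subset of $\mathbb R^n$ has the $C$-H\"older extension $\inf_y\{f(y)+C\norm{x-y}^\alpha\}$ \cite{mcshane}.

An algorithm knows $n,\alpha,C,T$, as does the optimally tuned algorithm of \cite{gg23}. It queries $x_1,\dots,x_T\in[0,1]^n$ adaptively, with repetitions allowed, and sees the exact values. The \emph{record} is the least value seen so far. The cumulative regret is
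\[
R_T=\sum_{t=1}^T\big(f(x_t)-\min f\big).
\]
Define
\[
v_T^\bullet=\frac{1}{CT^{1-\alpha/n}}\ \inf_{\text{algorithms}}\ \sup_{f\ C\text{-H\"older}}\E R_T,
\]
where $\bullet=\dd$ refers to deterministic algorithms and $\bullet=\rr$ to randomized ones. The function is fixed before any randomness is drawn.

Put $L=T^{1/n}$ and $F(x)=L^\alpha f(x/L)/C$. This scaling shows that $v_T^\bullet$ is the minimax \emph{average} regret of $T$ queries to a $1$-H\"older function $F$ on $[0,L]^n$. We use this form until Theorem~\ref{thm:main}, and write $F_*=F(x_*)=\min F$.

Let $\epsilon\le1/2$ be a sufficiently small positive rational. Put $h_j=(\sqrt n\,2^j)^\alpha$, let $j_0$ be the least integer with $2^{-j_0(n-\alpha)}\le\epsilon$, and set
\[
H=h_{j_0},\quad K=\lceil H/\epsilon\rceil,\quad b=\lceil(3K)^{1/\alpha}\rceil,\quad \ell=\lceil b/\epsilon\rceil,\quad \lambda=\ell^n,\quad X=[0,\ell]^n.
\]
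A finite subset of $X$ is an $\epsilon$-net if every $x\in X$ has $\norm{x-a}^\alpha\le\epsilon$ for some $a$ in the subset. Fix an $\epsilon$-net $A_0$ and put
\[
P=K|A_0|,\qquad B=\lceil P/\epsilon\rceil.
\]
Finally, fix an $\eta$-net $A\supseteq A_0$. The precision $\eta\le\epsilon$ depends only on $n,\alpha,\epsilon$ and is specified in Lemma~\ref{lem:embed}.

Constants in $O(\cdot)$ depend only on $n,\alpha$. The letter $c$ denotes constants that may also depend on $\epsilon$ and may change from line to line. Thresholds implied by ``large'' depend only on $n,\alpha,\epsilon$.

\begin{definition}[Block game]
A \emph{type} is a function $\theta:A\to\eta\mathbb Z\cap[0,K]$ with
\[
|\theta(a)-\theta(a')|\le\norm{a-a'}^\alpha+\eta\qquad(a,a'\in A).
\]
The finite set of types is $\Theta$. An instance assigns an unknown type to each of $N$ blocks, and $\theta_*$ denotes the least value in the instance. The player makes $\lambda N$ queries. A query names a block and a point of $A$, returns the value $y$ there, and adds $y-\theta_*$ to the regret.

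Let $\gamma_N^\dd$ be the minimax regret of deterministic players, divided by $\lambda N$. Define $\gamma_N^\rr$ likewise for the expected regret of randomized players who have one extra move. They may \emph{open} a block, which reveals its type, uses no query, and adds $P$ to the regret.
\end{definition}

The \emph{history} of a block is the sequence of moves made in it with their outcomes, omitting repetitions and everything after an opening. There are at most $c$ histories. To \emph{read} a block is to query it at all points of $A$.

\section{The Algorithm}\label{sec:alg}

The algorithm has parameters $\epsilon$ and $N$, which do not depend on $T$. It stops as soon as it has made $T$ queries.

\begin{enumerate}
\item Compute an optimal strategy for the game with $N$ blocks. We call it the \emph{model}.

\item Start with the cube $[0,2^j]^n$, where $j=\lceil\log_2L\rceil$. At level $j$, query one point of the domain in each current cube that meets the domain. Keep the cubes whose value exceeds the least value of this level by at most $h_j$. If $j>j_0$, split them into cubes of side $2^{j-1}$ and continue.

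\item Let $S$ be the set of query points of the cubes kept at level $j_0$. Add a constant to $F$ so that its least value on $S$ is $H$. Define
\[
\psi(x)=\operatorname{dist}(x,S)^\alpha-H,\qquad G(x)=\min\{K,\max\{F(x),\psi(x)\}\}.
\]
To evaluate $G(x)$, query $x$ if $\psi(x)<K$. Otherwise $G(x)=K$, and the round is spent on any point of $S$.

\item Cover $[0,L]^n$ by $N'=\lceil L/\ell\rceil^n$ translates $o_i+X$ that lie inside it. These are the \emph{real} blocks. Block $i$ has the type $a\mapsto\eta\lfloor G(o_i+a)/\eta\rfloor$.

\item Play on the real blocks by Definition~\ref{def:det} or Definition~\ref{def:rand}. When that procedure ends, repeat its record query in all remaining rounds.
\end{enumerate}

Both procedures run the model on $N$ imaginary blocks, supply its answers, and make real queries along the way. They never open a real block. Put $k=N'/N$; we do not assume $k\ge1$.

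\begin{definition}[Deterministic transfer]\label{def:det}
Let $p(s)$ and $r(s)$ count the model blocks and the real blocks that have ever had history $s$. Let $p(s,a)$ and $r(s,a)$ count those that were next queried at $a$. Put $\Delta(s)=r(s)-kp(s)$. A \emph{witness} of $s$ is a real block known to agree with $s$. The \emph{floor} $\phi$ is the least value of any type that agrees with the current history of some model block. \emph{Auxiliary} queries update the record and the witnesses, but no history or counter.

Repeated queries of the model are answered from its histories. When it queries a new point $a$ in a block with history $s$, do the following.
\begin{enumerate}
\item[(a)] Increase $p(s,a)$ by one. If this is the first use of $(s,a)$, make an auxiliary query at $a$ in a witness of $s$.
\item[(b)] While $r(s,a)<kp(s,a)$ and some real block has history $s$, query such a block at $a$.
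\item[(c)] Among the extensions $s'$ of $s$ by a query at $a$ that have a witness, choose one with the largest $\Delta(s')$. Give the model the corresponding answer.
\item[(d)] If $\phi$ has increased, use auxiliary queries to read each real block whose history is not the current history of any model block. If the record is then at most $\phi$, end the procedure.
\end{enumerate}
\end{definition}

Every model history has a witness, so (a) ensures that the choice in (c) is possible.

\begin{definition}[Randomized transfer]\label{def:rand}
Begin with a pilot. Inspect each real block independently with probability $1/B$, by querying it on $A_0$. Read an inspected block with the least value, if there is one. Also read $\lceil\sqrt{N'}\rceil$ independent uniformly chosen blocks, and let $\hat\mu$ be the empirical law of their types. Let $\Theta_0$ be the set of all types read, let $m_0$ be their least value, and put
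\[
\mu=(1-\epsilon)\hat\mu+\epsilon\operatorname{Unif}(\Theta_0).
\]
A real block is \emph{special} if it has a value below $m_0$ on $A_0$. Write $\mu(s)$ for the mass of the types that agree with $s$, and call $s$ \emph{ordinary} if $\mu(s)>0$.

Now give all real blocks the empty history. Set $w(\emptyset)=1$ and $w(s)=0$ otherwise. A model move is \emph{active} if it is not a repetition and its block is unopened with an ordinary history. The outcomes of all other moves are already determined. At an active move $a$ in a block with history $s$, do the following.
\begin{enumerate}
\item[(a)] Put $d=\min\{w(s),1/(N\mu(s))\}$. Select each real block with history $s$ independently with probability $d/w(s)$, where $0/0=0$. Subtract $d$ from $w(s)$.
\item[(b)] If $a$ is a point, query the selected blocks at $a$, and add $d$ to $w(s')$ for every ordinary extension $s'$ of $s$ by $a$. If $a$ is an opening, query the selected blocks on $A_0$ and exclude them from later selection.
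\item[(c)] Read each selected block whose values observed since the pilot agree with no type in $\Theta_0$.
\item[(d)] Draw the model's outcome from $\mu$ conditioned on $s$. If (c) has found special blocks, overwrite this outcome: the first of them is \emph{detected}, and its type supplies this and all later outcomes in the model block.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:cost}
For fixed $n,\alpha,\epsilon,N$, the total number of arithmetic operations is linear in $T$. Step 1 does not involve $T$, and Step 2 handles $O(T)$ cubes. Evaluating $G$ requires looking up at most $c$ nearby cubes. The model makes at most $cN$ moves, and each needs a bounded number of passes over the real blocks.
\end{remark}

\section{Regret analysis}\label{sec:regret}

We first show that Steps 2--4 reduce the problem to the block game at a small cost.

\begin{lemma}\label{lem:screen}
We have $v_T^\rr\le v_T^\dd=O(1)$. Suppose that Step 5 has expected average regret at most $\gamma$ on every instance of the game with $N'$ blocks. Then, for large $T$, the algorithm has expected average regret at most $(1+O(\epsilon))\gamma+O(\epsilon)$.
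\end{lemma}
\begin{proof}
A cube of level $j$ that contains $x_*$ has value at most $F_*+h_j$, so it is kept. Hence $F\le F_*+3h_j$ on every kept cube. Level $j$ makes $O(T2^{-jn})$ queries, each with regret $O(2^{j\alpha})$. Step 2 therefore costs $O(T2^{-j_0(n-\alpha)})=O(\epsilon T)$. Running it down to level $0$ and then repeating the record proves $v_T^\dd=O(1)$.

After Step 3 we have $0\le F_*\le H$, $\psi(x_*)\le0$, and $F\le2H\le K$ on $S$. Thus $G$ is $1$-H\"older, takes values in $[0,K]$, and has minimum $F_*$. The value $y$ actually incurred in evaluating $G(x)$ exceeds $G(x)$ only if $G(x)=K$ and $\psi(x)<K$. In that case $y\le3H+\psi(x)<K+3H$. So in all cases
\[
y-F_*\le\Big(1+\frac{3H}{K-H}\Big)(G(x)-F_*)\le(1+6\epsilon)(G(x)-F_*).
\]
Since $\theta_*\le F_*+\eta$, the quantity $G(x)-F_*$ exceeds the regret of the query in the game by at most $2\eta$. Finally, $T\le\lambda N'\le(1+\epsilon)T$ for large $T$.
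\end{proof}

In the next two proofs we let the transfer procedure run to its end, even if this takes more than $\lambda N'$ queries. If its final record is at most $m$, the regret of the first $\lambda N'$ rounds is at most
\begin{equation}\label{eq:account}
\lambda N'(m-\theta_*)+\sum_{\text{real queries of the procedure}}(y-m)_+ .
\end{equation}

\begin{lemma}\label{lem:det}
The deterministic transfer has average regret at most $\gamma_N^\dd+c(1/N+1/N')$.
\end{lemma}
\begin{proof}
\emph{The counters stay proportional.} We show by induction on the length $|s|$ that $\Delta(s)\ge-D_s$ at all times, where $D_s=|s|(|A|+k)$. First, $\Delta(\emptyset)=0$. Also, $r(s,a)<kp(s,a)+1$ always holds.

Assume the claim for $s$. At the end of (b), either $r(s,a)\ge kp(s,a)$, or no real block has history $s$. In the second case,
\[
\sum_{a'}r(s,a')=r(s)\ge kp(s)-D_s\ge k\sum_{a'}p(s,a')-D_s.
\]
In both cases,
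\begin{equation}\label{eq:counter}
-D_s-|A|\le r(s,a)-kp(s,a)<1,
\end{equation}
and this persists until the next use of $(s,a)$.

Just before (c), the values $\Delta(s')$ of the extensions sum to $r(s,a)-k(p(s,a)-1)\ge-D_s-|A|$. Extensions without a witness have $\Delta(s')=0$. So the chosen extension has $\Delta(s')\ge-D_s-|A|$ before the answer, and $\Delta(s')\ge-D_{s'}$ after it. Nothing else decreases $\Delta(s')$, which completes the induction.

Between moves, the values $\Delta(s')$ of these extensions sum to less than $1$. Hence $|\Delta(s)|\le c(1+k)$ for all $s$. The number of real blocks currently at $s$ is $r(s)-\sum_ar(s,a)$. By \eqref{eq:counter}, it is within $c(1+k)$ of $k$ times the number of model blocks at $s$. Each execution of (d) therefore reads at most $c(1+k)$ blocks. The floor is nondecreasing and increases at most $K/\eta$ times, so there are at most $c(1+k)$ auxiliary queries in total.

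\emph{The floor is valid.} Initially $\phi=0\le\theta_*$. After the readings in (d), each real block has either been read or shares its history with a model block. Hence $\theta_*$ is at least the smaller of $\phi$ and the record. If the procedure ends in (d), the record is thus $\theta_*$. Otherwise $\phi\le\theta_*$ continues to hold.

Let $y_1,y_2,\dots$ be the answers given to the model. The first $t$ of them agree with an instance whose minimum is the current floor. Therefore, unless the procedure has ended in (d),
\begin{equation}\label{eq:model}
\sum_{i\le t}(y_i-\theta_*)\le\sum_{i\le t}(y_i-\phi)\le\lambda N\gamma_N^\dd .
\end{equation}

\emph{The regret.} Let $m$ be the final record and $t$ the number of model queries made. Every $y_i$ is at least $m$, since it was witnessed. Group the non-auxiliary real queries by the history they create, and use $|\Delta(s)|\le c(1+k)$. Then \eqref{eq:account} is at most
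\[
k\lambda N(m-\theta_*)+k\sum_{i\le t}(y_i-m)+c(1+k).
\]
Either $t=\lambda N$ or $m=\theta_*$, so this equals $k\sum_{i\le t}(y_i-\theta_*)+c(1+k)$. Apply \eqref{eq:model} to the first $t-1$ terms and bound the last term by $K$.
\end{proof}

The guarantee of a randomized model holds only for instances chosen in advance, whereas we choose its answers during the run. We show that the model can hardly tell the difference.

\begin{lemma}\label{lem:rand}
For large $N$ and $N'$, the randomized transfer has expected average regret at most $(1+O(\epsilon))\gamma_N^\rr+O(\epsilon)$.
\end{lemma}
\begin{proof}
\emph{The pilot.} Its expected contribution to \eqref{eq:account} is at most $N'P/B+c\sqrt{N'}\le\epsilon N'+c\sqrt{N'}$.

For each type $\theta$, designate as \emph{regular} as many real blocks of that type as possible, up to $N'\hat\mu(\theta)$. Each coordinate of $\hat\mu$ has standard deviation at most $(N')^{-1/4}$, so the expected number of other blocks is at most $c(N')^{3/4}$. Each block receives at most $3|A|$ queries after the pilot. The non-regular blocks thus contribute at most $c(N')^{3/4}$ in expectation.

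Order the real blocks by their minimum on $A_0$. All special blocks precede the first inspected one, so their number $M$ has mean at most $B$. The event $M>BK/\epsilon$ has probability at most $\epsilon/K$ and adds at most $\epsilon$ to the average regret. From now on, fix a pilot with $M\le BK/\epsilon$. Let $\theta_1,\dots,\theta_M$ be the types of the special blocks; none lies in $\Theta_0$. Every ordinary history has $\mu(s)\ge\epsilon/|\Theta|$.

\emph{Two laws for the model's run.} Fix the model's internal randomness. A \emph{transcript} $h$ lists the outcomes of its active moves, with the index of the special block at each detection. Let $\mathbb P$ be its law under Definition~\ref{def:rand}.

For comparison, form an \emph{ideal} instance. Plant $\theta_1,\dots,\theta_M$ in distinct uniformly chosen model blocks, and draw the other types independently from $\mu$. Declare $j$ detected when the history of its block ceases to be ordinary. Let $\mathbb Q$ be the resulting law of the transcript. We claim that
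\begin{equation}\label{eq:tv}
\sum_h\big(\mathbb P(h)-\mathbb Q(h)\big)_+\le c/\sqrt N.
\end{equation}

Under both laws, an active move at $s$ has two kinds of outcome. One is an ordinary extension $s'$, to which we give the factor $\mu(s')/\mu(s)$. The other is the detection of a new index $j$, where $\theta_j$ agrees with $s$ and its outcome is not ordinary. We give it the factor $1/(N\mu(s))$. Let $\pi(h)$ be the product of the factors along $h$.

Let $I$ be the set of undetected indices and $e(s)$ the number of model blocks whose final history is $s$. The factors telescope within each block, so
\[
\pi(h)=N^{-(M-|I|)}\prod_{s\text{ ordinary}}\mu(s)^{e(s)}.
\]
Write $s\sim j$ if $s$ is ordinary and agrees with $\theta_j$. Put
\[
\Lambda_j=\sum_{s\sim j}\frac{e(s)}{N\mu(s)}\le c.
\]
To compute $\mathbb Q(h)$, sum over the placements of the undetected types in distinct compatible blocks. Each placement has probability at least $N^{-M}$, and placing a type in a block with history $s$ removes one factor $\mu(s)$. Expanding $\prod_{j\in I}\Lambda_j$ gives the same sum without the distinctness requirement. The terms with a repeated block total at most $c/N$. Hence
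\begin{equation}\label{eq:Q}
\mathbb Q(h)\ge\pi(h)\Big(\prod_{j\in I}\Lambda_j-\frac cN\Big).
\end{equation}

Next, $h$ determines all moves, weights and selection probabilities. Under this fixed schedule, the real blocks move independently. By induction, a block that agrees with an ordinary unopened history $s$ is at $s$ with probability $w(s)$. It is therefore selected at a given move from $s$ with probability $d\le1/(N\mu(s))$.

For $h$ to occur, the draws that are not overwritten must match it, and each detected block must be selected at its detection move. Each undetected special block must either end at an ordinary history or be selected at one of the at most $M$ detection moves. With $w$ denoting the final weights, this gives
\begin{equation}\label{eq:P}
\mathbb P(h)\le\pi(h)\prod_{j\in I}\Big(\sum_{s\sim j}w(s)+\frac cN\Big).
\end{equation}

We now compare $w(s)$ with $e(s)$. We have $w(\emptyset)=e(\emptyset)/N$. Suppose that the ordinary history $s$ extends $s^-$ by a query at $a$. Let $Z_t(s)$ be the sum, over the uses of $(s^-,a)$ among the first $t$ active moves, of
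\[
\frac{\mu(s)}{\mu(s^-)}-\mathbf 1\{\text{the model block enters }s\}.
\]
Put $Z=\max_{s,t}|Z_t(s)|$. After the last time at which $w(s)=0$, every departure of a model block from $s$ subtracts exactly $1/(N\mu(s))$ from $w(s)$. Every use of $(s^-,a)$ adds at most $1/(N\mu(s^-))$. Over this period, entries to $s$ exceed departures by at most $e(s)$. Thus
\[
N\mu(s)w(s)\le e(s)+2Z.
\]
The products in \eqref{eq:Q} and \eqref{eq:P} have at most $c$ factors, each at most $c$. It follows that
\[
\mathbb P(h)-\mathbb Q(h)\le c\,\pi(h)(1+Z)/N.
\]

At each active move, the factors of the possible outcomes sum to a number in $[1,1+c/N]$, and there are at most $cN$ moves. Normalizing the factors at each move gives a probability law $\bar\pi$ with $\pi\le c\bar\pi$. Under $\bar\pi$, the increments of $Z_t(s)$ lie in $[-1,1]$ and have conditional means in $[0,c/N]$. Doob's $L^2$ inequality gives $\E_{\bar\pi}Z\le c\sqrt N$. This proves \eqref{eq:tv}.

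\emph{The regret.} Let $y_t$ be the answers to the model's queries, and put
\[
\mathcal L=\sum_{t\le\lambda N}(y_t-\theta_*)+P\cdot\#\{\text{opened blocks}\}\in[0,cN],
\]
where $\theta_*$ is the minimum of the real instance. An optimal real block has a value at most $\theta_*+2\epsilon$ on $A_0$. So either it is special or $m_0\le\theta_*+2\epsilon$. The ideal instance therefore has minimum at most $\theta_*+2\epsilon$, except with probability at most $(1-\epsilon/|\Theta|)^{N-M}$. It is independent of the model's randomness. Averaging over that randomness and using \eqref{eq:tv}, we obtain for large $N$
\begin{equation}\label{eq:L}
\E_{\mathbb P}\mathcal L\le\lambda N(\gamma_N^\rr+3\epsilon).
\end{equation}

Apply \eqref{eq:account} with $m$ equal to the least value of the types in $\Theta_0$ and the detected types. Every model answer and every value of a regular block is at least $m$. The selection coins of the regular blocks are independent of $h$, and at most $N'\mu(\theta)/(1-\epsilon)$ regular blocks have type $\theta$. Given $h$, their expected contribution at an active query $(s,a)$ is thus at most
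\[
\sum_{\theta\text{ agrees with }s}\frac{N'\mu(\theta)}{1-\epsilon}\cdot\frac{\theta(a)-m}{N\mu(s)}=\frac{k}{1-\epsilon}(\bar y-m),\qquad\bar y=\E_\mu[\theta(a)\mid s].
\]
At an active opening it is at most $kP/(1-\epsilon)$.

The answer to an active query is a draw with conditional mean $\bar y$, and at most $M$ draws are overwritten. Replacing each $\bar y$ by the answer therefore changes the expected sum by at most $KM$. Add the nonnegative terms $y_t-m$ of the inactive queries, and the first term of \eqref{eq:account}. The total is at most $k(\E_{\mathbb P}\mathcal L+KM)/(1-\epsilon)$. Dividing by $\lambda N'=k\lambda N$ and using \eqref{eq:L} completes the proof.
\end{proof}

We turn to the converse: the finite game is essentially no harder than the original problem. For a horizon $T_0$, put $N(T_0)=\lfloor T_0^{1/n}/(\ell+2b)\rfloor^n$.

\begin{lemma}\label{lem:glue}
Let $T_0$ be large and $N=N(T_0)$. Consider $N$ unrelated $1$-H\"older functions $u_i:X\to[-K,2K]$, where a query returns one exact value $u_i(x)$. There is an algorithm of kind $\bullet$ whose expected average regret over $\lambda N$ queries, relative to $\min_{i,x}u_i(x)$, is at most $v_{T_0}^\bullet+O(\epsilon)$. The same holds for $(1+O(\epsilon))$-H\"older functions.
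\end{lemma}
\begin{proof}
Place $N$ cubes of side $\ell+2b$ with disjoint interiors in $[0,T_0^{1/n}]^n$. Regard $u_i$ as a function on the concentric cube of side $\ell$ in cube $i$, and let $\Pi_i$ be the projection onto it. The function
\[
F_i(x)=\min\big\{2K,\max\{u_i(\Pi_ix),\norm{x-\Pi_ix}^\alpha-K\}\big\}
\]
is $1$-H\"older and equals $2K$ outside the interior of cube $i$. So $F=\min_iF_i$ is $1$-H\"older and has minimum $\min_{i,x}u_i(x)$.

For $x$ in cube $i$, the single value $u_i(\Pi_ix)$ determines $F(x)$ and is at most $F(x)$. Outside the cubes $F=2K$, and any query will do. Run a nearly minimax algorithm for horizon $T_0$ on $F$ for $\lambda N$ rounds. The claim follows from $\lambda N\le T_0\le(1+O(\epsilon))\lambda N$ and $v_{T_0}^\bullet=O(1)$. For the last statement, divide the functions by their common H\"older bound.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\tau,\beta\in(0,1)$. In a cubic grid of mesh $\delta$, call the concentric subcubes of side $(1-\beta)\delta$ the \emph{cores}. If $\delta$ is small enough in terms of $n,\alpha,\epsilon,\tau,\beta$, then every $1$-H\"older function $u$ on $\mathbb R^n$ is uniformly within $\tau$ of a $(1+\epsilon)$-H\"older function $u'$ that is constant on each core.
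\end{lemma}
\begin{proof}
Convolve $u$ with a fixed smooth probability density supported in the ball of radius $(\tau/2)^{1/\alpha}$. The result $\bar u$ is $1$-H\"older and within $\tau/2$ of $u$. It has a Lipschitz constant $\Lambda$ that does not depend on $u$.

On each core, let $u'$ be the value of $\bar u$ at the center. Points $x,y$ in different cores satisfy $\norm{x-y}\ge\beta\delta$. Hence
\[
|u'(x)-u'(y)|\le\norm{x-y}^\alpha+\Lambda\sqrt n\,\delta\le(1+\epsilon)\norm{x-y}^\alpha
\]
for small $\delta$, because $\alpha<1$. Extend $u'$ to $\mathbb R^n$. Comparison at the nearest center gives $|u'-\bar u|\le3(\sqrt n\,\delta)^\alpha\le\tau/2$.
\end{proof}

\begin{lemma}\label{lem:embed}
If $\eta$ is small enough in terms of $n,\alpha,\epsilon$, then $\gamma_{N(T_0)}^\bullet\le v_{T_0}^\bullet+O(\epsilon)$ for large $T_0$.
\end{lemma}
\begin{proof}
We play the game by simulating the algorithm of Lemma~\ref{lem:glue}. For $x\in X$, let $a(x)$ be a nearest point of $A$. For a type $\theta$, the function $\hat\theta(x)=\min_{a\in A}\{\theta(a)+\norm{x-a}^\alpha\}$ is $1$-H\"older. It satisfies $\theta-\eta\le\hat\theta\le\theta$ on $A$, so
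\begin{equation}\label{eq:hat}
|\hat\theta(x)-\theta(a(x))|\le2\eta\qquad(x\in X).
\end{equation}

\emph{Deterministic case.} Any $\eta\le\epsilon$ works. When the algorithm asks for $x$ in a block of type $\theta$, query $a(x)$. Answer with the number $y$ closest to $\theta(a(x))$ in the interval
\[
\Big[\max\big(y'-\norm{x-x'}^\alpha\big),\ \min\big(y'+\norm{x-x'}^\alpha\big)\Big],
\]
where $(x',y')$ ranges over the earlier requests and answers in the block.

By induction, this interval is nonempty, the answers are $1$-H\"older, and $|y-\hat\theta(x)|\le2\eta$. For the last claim, use \eqref{eq:hat} and note that the lower endpoint is at most $\hat\theta(x)+2\eta$ and the upper endpoint is at least $\hat\theta(x)-2\eta$.

For the analysis, append one more request at a point where $\theta_*$ is attained. Extend the answers in each block to $X$ and truncate to $[-K,2K]$. This gives an input for Lemma~\ref{lem:glue} that produces the same run and has minimum at most $\theta_*+2\eta$. Since $\theta(a(x))\le y+4\eta$, the average regret in the game is at most $v_{T_0}^\dd+O(\epsilon)+6\eta$.

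\emph{Randomized case: construction.} Now the simulated functions must be independent of the algorithm's randomness. Put $W=B!$, $J=BW^2$, $\beta=1/(BW)$ and $\rho_1=1$. For $j=1,\dots,J$, do the following in order:
\begin{itemize}
\item set $\sigma_j=\epsilon\rho_j^\alpha/J$;
\item take a mesh $\delta_j\le\rho_j/2$ from Lemma~\ref{lem:flat} with $\tau=\sigma_j/B^2$;
\item set $\rho_{j+1}=\beta\delta_j/3$.
\end{itemize}
None of these numbers depends on $\eta$ or $A$. We require $\eta\le\sigma_J/(2B^2)$.

Fix a Lipschitz function $\varphi:\mathbb R^n\to[0,1]$ that equals $1$ on $[-1,1]^n$ and vanishes outside $(-2,2)^n$. For an array $U$ with entries in $[0,1]$, define on $X$
\[
\xi_U(x)=\sum_{j=1}^J\sigma_j\sum_{z\in\mathbb Z^n}U_{j,z}\,\varphi(x/\rho_j-z).
\]
Only finitely many entries matter. Layer $j$ is bounded by $O(\sigma_j)$ and has Lipschitz constant $O(\sigma_j/\rho_j)$, so it is $O(\epsilon/J)$-H\"older. Thus $\xi_U$ is $O(\epsilon)$-H\"older and bounded by $O(\epsilon)$.

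Independently for each block, the player draws an array $U$ of independent uniform entries, a uniform index $j\le J$, and a uniformly shifted grid of mesh $\delta_j$. Let $u'$ be the function that Lemma~\ref{lem:flat} builds from $\hat\theta$ and this grid. It is unknown to the player until the block is opened.

In an unopened block, call a request $x$ \emph{fresh} if its $\ell_\infty$ distance to every earlier request there exceeds $3\rho_j$. Its \emph{entry} is $U_{j,z}$, where $z$ is a nearest integer vector to $x/\rho_j$. Call $x$ a \emph{copy} if it lies in the same core as an earlier fresh request $x^0$. For a fresh request put $x^0=x$.

The player opens the block if a request is neither fresh nor a copy, if the entry of a fresh request lies outside $[2/B^2,1-2/B^2)$, or if the block receives its $(B+1)$st request. Otherwise it queries $a(x^0)$ and answers
\begin{equation}\label{eq:answer}
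\theta(a(x^0))+\xi_U(x).
\end{equation}

Form an array $\tilde U$ from $U$ as follows. For each fresh request $x$, up to and including the request that causes an opening, add $(\theta(a(x))-u'(x))/\sigma_j$ modulo $1$ to its entry. Put $u=u'+\xi_{\tilde U}$. Once the block is opened, the player knows $u$. It then queries $a(x)$ and answers $u(x)$.

\emph{The simulation is exact.} By \eqref{eq:hat}, each shift has size at most $2/B^2$. So no shift wraps around unless its request causes an opening. The bump of a shifted entry equals $1$ at its fresh request and at the copies of that request. It vanishes at all other requests answered by \eqref{eq:answer}. Since $u'$ is constant on cores, \eqref{eq:answer} equals $u(x)$.

Condition on the algorithm's randomness and on all indices and grids. Reveal the entries of all arrays in the order in which they are first needed, and the unused ones last. The entry of a fresh request was not needed before. Hence the position of each new entry and its shift are determined by the earlier entries of $U$, or equivalently of $\tilde U$. A shift modulo $1$ preserves the uniform law. So the entries of the arrays $\tilde U$ are conditionally independent and uniform.

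The functions $u$ are therefore independent of the algorithm's randomness. They are $(1+O(\epsilon))$-H\"older and within $O(\epsilon)$ of the functions $\hat\theta$. Each value queried in the game is at most the answer plus $O(\epsilon)$. By Lemma~\ref{lem:glue}, the queries have expected average regret at most $v_{T_0}^\rr+O(\epsilon)$.

\emph{Openings are rare.} At most $\lambda N/B$ blocks receive more than $B$ requests. In a given block, one of the first $B$ requests has an entry outside the allowed interval with probability at most $4/B$.

For the remaining cause, condition on everything except the index and grid of this block. Until it is opened, the whole run is determined by which of its requests are fresh and which request each copy follows. There are at most $(t-1)!$ such patterns before request $t$. So its first $B$ requests, up to the opening, lie in a set $E$ of at most $W$ points that does not depend on its index or grid.

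If one of these requests is neither fresh nor a copy, one of two events occurs. The first is that two points of $E$ have $\ell_\infty$ distance in $(\beta\delta_j,3\rho_j]$. These intervals are disjoint for different $j$, so this has probability at most $W^2/J=1/B$. The second is that the $\ell_\infty$ ball of radius $\beta\delta_j$ around some point of $E$ is not contained in a core. This has probability at most $3n\beta W=3n/B$.

The expected cost of all openings is thus $O(\lambda NP/B)=O(\epsilon\lambda N)$.
\end{proof}

Combining the two directions gives our main result.

\begin{theorem}\label{thm:main}
For every $n\ge1$, $0<\alpha<1$ and $\bullet\in\{\dd,\rr\}$, there is a constant $\kappa^\bullet=\kappa^\bullet(n,\alpha)\in(0,\infty)$ such that
\[
\inf_{\text{algorithms of kind }\bullet}\ \sup_{f\ C\text{-H\"older}}\E R_T=(\kappa^\bullet+o(1))\,CT^{1-\alpha/n}\qquad(T\to\infty).
\]
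For every small $\epsilon>0$ and a suitable $N$, the algorithm of Section~\ref{sec:alg} runs in time linear in $T$ and satisfies
\[
\E R_T\le(\kappa^\bullet+O(\epsilon))\,CT^{1-\alpha/n}
\]
for all large $T$ and all $C$-H\"older $f$. For this $N$, we have $|\kappa^\bullet-\gamma_N^\bullet|=O(\epsilon)$. If $\alpha$ is rational, both constants can be computed to any prescribed accuracy.
\end{theorem}
\begin{proof}
Take $N=N(T_0)$, and let $a_T$ be the worst-case expected average regret of the algorithm on $[0,L]^n$. By Lemmas~\ref{lem:screen}--\ref{lem:rand} and \ref{lem:embed}, there is a threshold $T_\epsilon$ such that
\begin{equation}\label{eq:chain}
v_T^\bullet\le a_T\le\gamma_{N(T_0)}^\bullet+O(\epsilon)\le v_{T_0}^\bullet+O(\epsilon)\qquad\text{for all }T,T_0\ge T_\epsilon.
\end{equation}
Here the factors $1+O(\epsilon)$ were absorbed using $v_{T_0}^\bullet=O(1)$. Exchanging $T$ and $T_0$ shows that $v_T^\bullet$ is a Cauchy sequence. Its limit $\kappa^\bullet$ is within $O(\epsilon)$ of every term of \eqref{eq:chain}. Fixing $T_0=T_\epsilon$ gives the claims on the algorithm and on $\gamma_N^\bullet$. Remark~\ref{rem:cost} gives the running time.

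Positivity follows from the usual hidden well \cite{malherbe,gg23,ozaki}. Take $f(x)=C\min\{\norm{x-z},r\}^\alpha$, with $z$ uniform in $[0,1]^n$ and $T\omega_nr^n=1/2$. With probability at least $1/2$, the run on the constant function $Cr^\alpha$ makes no query within $r$ of $z$. The run on $f$ is then the same, so $v_T^\bullet\ge\frac12(2\omega_n)^{-\alpha/n}$.

For rational $\alpha$, take $\eta$ and the nets rational. The types are defined by algebraic inequalities and can be listed. Then $\gamma_N^\dd$ is found by finite search and $\gamma_N^\rr$ by linear programming. Every constant and threshold in the proofs above can be computed from $n,\alpha,\epsilon$, so the error bound is effective.
\end{proof}

We next estimate the deterministic constant. Let $M_n(r)$ be the least number of balls of radius $r$ that cover $[0,1]^n$; their centers may be taken in the cube. The limit $D_n=\lim_{r\to0}M_n(r)\omega_nr^n$ is the sphere covering density. For $n\ge2$, it lies between absolute constant multiples of $n$ and $n\ln n$ \cite{rogers}. Put $D_0=\omega_0=1$. The upper bound below applies Evtushenko's skipping rule \cite{evtushenko} along a space-filling curve, as in \cite{strongin}, but in only two of the coordinates.

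\begin{theorem}\label{thm:cover}
For $n\ge2$,
\[
\Big(\frac{D_n}{\omega_n}\Big)^{\alpha/n}\le\kappa^\dd\le\Big(\frac{620\,D_{n-2}}{\omega_n}\Big)^{\alpha/n}.
\]
\end{theorem}
\begin{proof}
We work on $[0,1]^n$ with $C=1$ and $\min f=0$, and put $q=\alpha/n\le1/2$. If $T<M_n(r)$, the queries made on the constant function $r^\alpha$ leave some $z$ uncovered. The hidden well at $z$ then gives $R_T=Tr^\alpha$, which proves the lower bound.

The Sierpi\'nski curve is a surjection $\Gamma:[0,1]\to[0,1]^2$ with $\norm{\Gamma(t)-\Gamma(t')}^2\le4|t-t'|$ \cite{platzman}. Given $z\in[0,1]^{n-2}$ and $r>0$, put $\nu=\lceil2n/r^2\rceil$ and $\tau=qr^\alpha$. A \emph{sweep} starts at $i=0$ and repeats the following while $i<\nu$. It queries $(z,\Gamma((i+\frac12)/\nu))$, obtains a value $y$ and the updated record $m$, and increases $i$ by $1+\lfloor(y-m)/\tau\rfloor$.

A sweep makes at most $\nu$ queries. Each increment is at least $(y-m)/\tau$, and all increments but the last sum to less than $\nu$. Hence
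\begin{equation}\label{eq:sweep}
\sum(y-m)\le\tau\nu+n^{\alpha/2}.
\end{equation}

Write a minimizer as $(z_*,\Gamma(t_*))$, and suppose $\norm{z-z_*}\le r$. By concavity, the value at index $i$ satisfies
\[
y\le\Big(r^2+\frac4\nu\big|i+\tfrac12-\nu t_*\big|\Big)^{\alpha/2}\le r^\alpha+\tau\big|i+\tfrac12-\nu t_*\big|.
\]
At the step that reaches or passes $\nu t_*$, the absolute value is at most $\frac12+(y-m)/\tau$. So the sweep ends with record at most $(1+q/2)r^\alpha$.

Now define $r$ by $T\omega_nr^n=44\pi D_{n-2}$, and put $r_j=2^{j/n}r$. Run through the integers $j\ge0$ with $r_j\le\sqrt n$ in decreasing order. In stage $j$, sweep with radius $r_j$ at every center of a minimal $r_j$-covering of $[0,1]^{n-2}$. After stage $0$, repeat the record.

Stage $j$ makes at most $T_j=M_{n-2}(r_j)\lceil2n/r_j^2\rceil$ queries. During it, the record is at most $(1+q/2)r_{j+1}^\alpha$; in the first stage this holds because $r_{j+1}>\sqrt n$. The total number of sweeps is $O(r^{2-n}+\ln T)=o(Tr^\alpha)$. Therefore \eqref{eq:sweep} gives
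\[
\frac{R_T}{Tr^\alpha}\le1+\frac q2+\sum_j\frac{T_j}T\Big[\Big(1+\frac q2\Big)\big(2^{(j+1)q}-1\big)+q2^{jq}\Big]+o(1).
\]
Since $\omega_{n-2}=n\omega_n/(2\pi)$, we have $T_j/T\to2^{-j}/11$ for each $j$, and $T_j/T=O(2^{-j})$ uniformly. By convexity, $2^{(j+1)q}-1\le2q(2^{(j+1)/2}-1)$. By dominated convergence, the sum tends to a limit of at most $(6\sqrt2+2)q/11<q$. Thus
\[
\kappa^\dd\le\Big(1+\frac{3q}2\Big)\Big(\frac{44\pi D_{n-2}}{\omega_n}\Big)^q\le\Big(\frac{44\pi e^{3/2}D_{n-2}}{\omega_n}\Big)^q,
\]
and $44\pi e^{3/2}<620$.
\end{proof}

\begin{corollary}
As $n\to\infty$, we have $\kappa^\dd\sim(n/2\pi e)^{\alpha/2}$. For all sufficiently large $n$, the algorithm of \cite{gg23} has worst-case regret larger than $3^\alpha\kappa^\dd CT^{1-\alpha/n}$, for every $T$ and every value of its parameter $C_0>0$.
\end{corollary}
\begin{proof}
By Stirling's formula, $\omega_n^{-1/n}\sim\sqrt{n/2\pi e}$. Also $D_n^{1/n}\to1$. So Theorem~\ref{thm:cover} gives $(\kappa^\dd)^{1/\alpha}\sim\sqrt{n/2\pi e}$.

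The algorithm of \cite{gg23} queries the centers of boxes obtained by halving longest sides, clipped to the unit cube. A box of depth $i$ has half-diagonal $V2^{-i/n}$, where $V^2=\sum_{j=1}^n2^{-2j/n}\sim3n/(8\ln2)$. On a constant function, the algorithm visits the boxes in order of depth. Its first $T$ queries then have norm at least $VT^{-1/n}$. The hidden well of this radius at the origin gives $R_T=CV^\alpha T^{1-\alpha/n}$. Finally, $V/(\kappa^\dd)^{1/\alpha}\to\sqrt{3\pi e/(4\ln2)}>3$.
\end{proof}

\begin{remark}
Apart from the condition $\alpha<n$, the assumption $\alpha<1$ was used only in Lemma~\ref{lem:flat}. The deterministic parts of both theorems therefore also hold for Lipschitz functions when $n\ge2$.
\end{remark}

\begin{remark}
The finite game and the threshold $T_\epsilon$ grow extremely fast as $\epsilon\to0$. Theorem~\ref{thm:main} settles the asymptotics in $T$, but it does not give a practical way to evaluate the constants. A closed form for either constant remains open.
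\end{remark}

\end{document}
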